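# Last-Iterate Rates of the Subgradient-Splitting Method for Centralized Multi-Agent Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the subgradient-splitting method of Nimana and Petrot in Euclidean spaces, under their assumption that the cost at the agents' trial points is never below the optimal value. Their convergence theorem remains true without its boundedness hypothesis and with square-summable subgradient steps. Our main results add rates that hold at every iterate and need no error bound, smoothness or strong convexity. They assume bounded subgradients, a constant relaxation parameter and step sizes $\alpha k^{-a}$ with $1/2<a<1$.

For firmly nonexpansive operators, the fixed point residual is $O(k^{-1/4})$ and the cost gap is $O(k^{-(1-a)/(n+2)})$, where $n$ is the dimension of the mediator's space. The first exponent is the best dimension-free one. The second is optimal up to the factor $4(n+2)/(n-2)$ when $n>2/(2a-1)$, and the cost gap has no dimension-free rate. For proximity operators, the optimal worst-case rates are $k^{-1/2}$ and $k^{-(1-a)}$. For general cutters there is no uniform rate, even in the plane.

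**Key words.** Split hierarchical optimization, cutter, firmly nonexpansive operator, last iterate, recurrence.

## 1 Introduction

In a centralized multi-agent network, $m$ agents reach a joint decision by exchanging messages with one mediator. The mediator works in a Euclidean space $\mathcal H$ and accepts the fixed points of an operator $T$. Agent $i$ sees a decision through a linear map $A_i:\mathcal H\to\mathcal H_i$, accepts the fixed points of an operator $S_i$, and pays a convex cost $g_i$. The centralized multi-agent networked model (CMINM) of Nimana and Petrot [10] asks for a point of $\operatorname{Fix}(T)$ that solves

$$
\text{minimize }\sum_{i=1}^m g_i(A_ix)\quad\text{subject to }A_ix\in\operatorname{Fix}(S_i),\quad i=1,\dots,m. \tag{1.1}
$$

The main result of that paper, [10, Theorem 3.6], gives conditions under which a bounded sequence generated by the subgradient-splitting method converges to a solution. It gives no rate. A rate for the best of the first $k$ costs follows from the usual Fejér inequality. We ask how soon *all* iterates are nearly feasible and nearly optimal, uniformly over the problem data.

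Last-iterate rates are well understood for the projected subgradient method [2, 11, 12], where the dimension affects the standard rate by at most a logarithmic factor. With fixed point constraints the situation is different. Under Assumptions 3.1 and 3.3 and Condition 3.5 below, we obtain the following worst-case orders.

| Operators | Fixed point residual | Cost gap |
|---|---|---|
| cutters | no uniform rate | no uniform rate |
| firmly nonexpansive, arbitrary dimension | $k^{-1/4}$ | no uniform rate |
| firmly nonexpansive, dimension $n>2/(2a-1)$ | at most $k^{-1/4}$ | between $k^{-4(1-a)/(n-2)}$ and $k^{-(1-a)/(n+2)}$ |
| proximity operators | $k^{-1/2}$ | $k^{-(1-a)}$ |

We use the following notions, for which see [1]. All spaces are real and finite dimensional. An operator $T$ with a fixed point is a *cutter* if $\langle x-Tx,q-Tx\rangle\le0$ for every $x$ and every $q\in\operatorname{Fix}(T)$. Equivalently,

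$$\|Tx-q\|^2\le\|x-q\|^2-\|Tx-x\|^2 .$$

It satisfies the *demiclosed principle* if $x_k\to x$ and $Tx_k-x_k\to0$ imply $Tx=x$.

An operator $T$ is *firmly nonexpansive* if

$$\|Tx-Ty\|^2\le\|x-y\|^2-\|(Tx-x)-(Ty-y)\|^2\quad\text{for all }x,y.$$

This is equivalent to $\langle Tx-Ty,(Tx-x)-(Ty-y)\rangle\le0$, and also to nonexpansiveness of $2T-I$. If such an operator has a fixed point, it is a cutter satisfying the demiclosed principle.

The *proximity operator* of a proper lower semicontinuous convex function $\varphi$ sends $x$ to the minimizer $p$ of $\varphi+\frac12\|\cdot-x\|^2$, which is characterized by $x-p\in\partial\varphi(p)$. It is firmly nonexpansive, and its fixed points are the minimizers of $\varphi$. Metric projections onto closed convex sets are proximity operators.

## 2 Problem Formulation

The network data are required to satisfy the following.

**Assumption 2.1.** The operators $T,S_1,\dots,S_m$ are cutters satisfying the demiclosed principle, each $g_i:\mathcal H_i\to\mathbb R$ is convex, and each $A_i$ is linear.

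As in [10], we pass to the product of the agents' spaces and put

$$
\mathbf Ax=(A_ix)_{i=1}^m,\qquad \mathbf S(y_1,\dots,y_m)=(S_iy_i)_{i=1}^m,\qquad \mathbf g(y_1,\dots,y_m)=\sum_{i=1}^m g_i(y_i). \tag{2.1}
$$

CMINM then becomes a *split hierarchical optimization problem* (SHOP). The data of SHOP are Euclidean spaces $H_1,H_2$, operators $T$ on $H_1$ and $S$ on $H_2$, a linear map $A:H_1\to H_2$ and a function $g:H_2\to\mathbb R$. Its solution set is

$$
\Gamma=\{x\in\operatorname{Fix}(T): Ax\text{ minimizes }g\text{ over }\operatorname{Ran}(A)\cap\operatorname{Fix}(S)\}.
$$

We write $n=\dim H_1$, and $g_*$ for the value of $g\circ A$ on $\Gamma$.

## 3 Convergence Results

The next two assumptions and the algorithm are those of [10].

**Assumption 3.1.** $T$ and $S$ are cutters satisfying the demiclosed principle, and $g$ is convex.

**Algorithm 3.2 (subgradient-splitting method).** Given $x_1\in H_1$ and positive numbers $\alpha_k,\gamma_k$, repeat the following for $k\ge1$.

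*Step 1.* Put $s_k=SAx_k$, select $d_k\in\partial g(s_k)$, and put $z_k=s_k-\alpha_kd_k$.

*Step 2.* Put $y_k=x_k+\gamma_kA^*(z_k-Ax_k)$ and $x_{k+1}=Ty_k$.

**Assumption 3.3.** $\Gamma\ne\emptyset$, and $g(SAx)\ge g_*$ for every $x\in H_1$.

Both assumptions are in force throughout this section. We measure an iterate by its *cost gap* and its *fixed point residual*,

$$
\delta_k=g(SAx_k)-g_*\ge0,\qquad \rho_k=\|x_k-Tx_k\|+\|Ax_k-SAx_k\|.
$$

We also put

$$
r_k=s_k-Ax_k,\qquad t_k=Ty_k-y_k,\qquad u_k=x_{k+1}-x_k=t_k+\gamma_kA^*(r_k-\alpha_kd_k).
$$

The first control condition below is used for convergence and the second for rates.

**Condition 3.4.** The sequences $\{\alpha_k\}$ and $\{\gamma_k\}$ are bounded, $\gamma_k\|A\|^2\le1$, and

$$\sum_k\gamma_k\alpha_k=\infty,\qquad \sum_k\gamma_k\alpha_k^2\|d_k\|^2<\infty.$$

**Condition 3.5.** There are $\gamma,\alpha,L>0$ and $a\in(1/2,1)$ such that $\gamma\|A\|^2\le1$ and, for all $k$,

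$$\gamma_k=\gamma,\qquad \alpha_k=\alpha k^{-a},\qquad \|d_k\|\le L.$$

Condition 3.5 implies Condition 3.4. A bound $L$ exists whenever $g$ is Lipschitz or $\{x_k\}$ is bounded.

We begin by comparing an iterate with a solution and with an earlier iterate.

**Lemma 3.6.** (i) If $\gamma_k\|A\|^2\le1$ and $q\in\Gamma$, then

$$
\|x_{k+1}-q\|^2+\|t_k\|^2+\gamma_k\|r_k\|^2+2\gamma_k\alpha_k\delta_k\le\|x_k-q\|^2+\gamma_k\alpha_k^2\|d_k\|^2. \tag{3.1}
$$

(ii) If Condition 3.5 holds and $T,S$ are firmly nonexpansive, then for $j<k$,

$$
\|x_{k+1}-x_{j+1}\|^2+\tfrac13\|u_k-u_j\|^2\le\|x_k-x_j\|^2+2\gamma(\alpha_j-\alpha_k)\delta_k+8\gamma L^2\alpha_j^2. \tag{3.2}
$$

*Proof.* Suppose that $\gamma\|A\|^2\le1$, $s=Av+r$ and $\langle s,r\rangle\le0$. For every $e\in H_2$,

$$
\begin{aligned}
\|v+\gamma A^*(r-e)\|^2&\le\|v\|^2+2\gamma\langle s-r,r-e\rangle+\gamma\|r-e\|^2\\
&\le\|v\|^2-\gamma\|r\|^2-2\gamma\langle s,e\rangle+\gamma\|e\|^2.
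\end{aligned}\tag{3.3}
$$

(i) Take $\gamma=\gamma_k$, $v=x_k-q$, $r=r_k$, $s=s_k-Aq$ and $e=\alpha_kd_k$. Then $\langle s,r\rangle\le0$ because $S$ is a cutter, and $\langle s,e\rangle\ge\alpha_k\delta_k$ by the subgradient inequality. Combine (3.3) with $\|x_{k+1}-q\|^2\le\|y_k-q\|^2-\|t_k\|^2$.

(ii) Take $v=x_k-x_j$, $r=r_k-r_j$, $s=s_k-s_j$ and $e=\alpha_kd_k-\alpha_jd_j$. Firm nonexpansiveness of $S$ gives $\langle s,r\rangle\le0$. The subgradient inequalities at $s_k$ and $s_j$ give

$$\langle s,e\rangle\ge(\alpha_j-\alpha_k)(\delta_j-\delta_k)\ge-(\alpha_j-\alpha_k)\delta_k.$$

Moreover,

$$
\|x_{k+1}-x_{j+1}\|^2\le\|y_k-y_j\|^2-\|t_k-t_j\|^2,\qquad
\tfrac13\|u_k-u_j\|^2\le\|t_k-t_j\|^2+\gamma\|r\|^2+\gamma\|e\|^2.
$$

Add these two inequalities, and use (3.3) and $\|e\|\le2L\alpha_j$. ∎

Whenever Condition 3.5 holds, we fix $q\in\Gamma$ and define $R>0$ by

$$R^2=\|x_1-q\|^2+\gamma L^2\sum_k\alpha_k^2 .$$

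The letter $C$ denotes constants that depend only on $a,\alpha,\gamma,L$ and an upper bound for $\|x_1-q\|$. In particular, they do not depend on the dimensions. From (3.1) and the formula for $u_k$,

$$
\|x_k-q\|\le R,\qquad \sum_k2\gamma\alpha_k\delta_k\le R^2,\qquad \sum_k\|u_k\|^2\le6R^2. \tag{3.4}
$$

Also $\delta_k\le L\|s_k-Aq\|\le L\|A\|R\le C$. Since $\alpha_k$ decreases and $k\alpha_k$ increases,

$$
\gamma L^2\alpha_j^2\le\frac{R^2}{j},\qquad \alpha_j-\alpha_k\le\frac{k-j}{j}\,\alpha_k\quad(j\le k). \tag{3.5}
$$

The next lemma says that every iterate is close to many of its predecessors. It is a quantitative counterpart, for Algorithm 3.2, of the recurrence of limit sets of contraction semigroups found by Dafermos and Slemrod [6].

**Lemma 3.7.** Let Condition 3.5 hold and let $T,S$ be firmly nonexpansive. For every $N\ge1$ and $\varepsilon\in(0,1]$ there is a set $P$ of integers in $[0,\varepsilon^2N/2]$ such that

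$$
|P|\ge\frac{9N}{2}\Big(\frac\varepsilon3\Big)^{n+2}\qquad\text{and}\qquad\|x_N-x_{N-p}\|\le4\varepsilon R\quad\text{for all }p\in P.
$$

*Proof.* The interval $[N-\varepsilon^2N/2,N]$ contains at least $\varepsilon^2N/2$ integers. The ball of radius $R$ about $q$ is covered by at most $(3/\varepsilon)^n$ balls of radius $\varepsilon R$. Hence there is a set $J$ of at least $(\varepsilon^2N/2)(\varepsilon/3)^n$ integers in this interval whose iterates lie in one small ball. Put $l=\max J$ and $P=\{l-j:j\in J\}$.

Let $p\in P$ be positive. Sum (3.2) with $j=k-p$ over $l\le k<N$. There are at most $\varepsilon^2N/2$ terms, and in each of them $j\ge N/2$. By (3.4) and (3.5),

$$
\|x_N-x_{N-p}\|^2\le\|x_l-x_{l-p}\|^2+\frac{2p}{N}R^2+\frac{\varepsilon^2N}{2}\cdot\frac{16R^2}{N}\le(4+1+8)\varepsilon^2R^2.\qquad∎
$$

For an unperturbed averaged iteration the step lengths decrease, and this gives the classical bound $O(N^{-1/2})$; see [7]. Subgradient steps destroy that monotonicity. We recover the bound by using (3.2) on several time scales.

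**Lemma 3.8.** Let Condition 3.5 hold and let $T,S$ be firmly nonexpansive. Then $\|u_N\|^2\le C/N$ for all $N$.

*Proof.* Since $\|u_N\|\le2R$, we may assume that $N$ exceeds a threshold depending only on $a$. Suppose that $N/2\le j<k\le N$ and $k-j\le\sqrt N$. By (3.5) and $a>1/2$, the last two terms of (3.2) have sum at most

$$\beta:=CN^{-a-1/2}.$$

For an integer $1\le W\le N$, put $\mu(W)=W^{-1}\sum_{k=N-W+1}^N\|u_k\|^2$. We claim that

$$
\mu(W)\le64\,\mu(V)+8\beta V/W\qquad\text{for integers }W\ge1,\ \ 4W\le V\le N/2. \tag{3.6}
$$

Let $p=\lceil\sqrt W\rceil$. Then $p\le\min\{W,\sqrt N\}$ and $W\le p^2\le4W$. Fix $1\le i\le p$. There are at least $V/2$ integers $l$ with $N-V+W+1\le l\le N-W+1$, and each satisfies

$$\|x_l-x_{l-i}\|^2\le i\sum_{k=l-i}^{l-1}\|u_k\|^2.$$

The right-hand sides add up to at most $i^2V\mu(V)$. Thus one such $l$ satisfies $\|x_l-x_{l-i}\|^2\le2p^2\mu(V)$.

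Put $B=2p^2\mu(V)+V\beta$. Summing (3.2) with $j=k-i$, starting from this $l$, gives

$$
\max_{N-W<k\le N}\|x_k-x_{k-i}\|^2\le B,\qquad \sum_{k=N-W+1}^N\|u_k-u_{k-i}\|^2\le3B.
$$

These bounds hold for each $i\le p$. The identity

$$u_k=\frac{x_k-x_{k-p}}p+\frac1p\sum_{i=1}^p(u_k-u_{k-i})$$

and convexity of the squared norm give $\mu(W)\le2B/p^2+6B/W\le8B/W$. This proves (3.6).

Now let $\nu=\lceil1/(a-1/2)\rceil$ and $K=\lfloor(N/2)^{1/\nu}\rfloor$. We may assume $K\ge4$. Then $\beta K\le C/N$ and $2^{-\nu-1}N\le K^\nu\le N/2$. By (3.4), $\mu(K^\nu)\le C/N$. Applying (3.6) with $(W,V)=(K^i,K^{i+1})$ for $i=\nu-1,\dots,0$ gives $\|u_N\|^2=\mu(1)\le C/N$. ∎

For proximity operators there is an energy to which the suffix-averaging argument of Shamir and Zhang [11] can be adapted.

**Lemma 3.9.** Let Condition 3.5 hold. Let $T$ and $S$ be the proximity operators of $\varphi$ and $\psi$, normalized so that $\min\varphi=\min\psi=0$. Then

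$$E_k:=\gamma^{-1}\varphi(x_{k+1})+\psi(s_k)+\alpha_k\delta_k+\tfrac12\|Ax_{k+1}-z_k\|^2\le C/k.$$

*Proof.* Put $w=Ax_k-z_k$. Then $y_k-x_{k+1}\in\partial\varphi(x_{k+1})$ and $w\in\partial(\psi+\alpha_kg)(s_k)$. For $x\in\operatorname{dom}\varphi$ and $v\in\operatorname{dom}\psi$, we therefore have

$$
\begin{aligned}
\frac{\varphi(x_{k+1})-\varphi(x)}\gamma&\le\frac{\|x_k-x\|^2-\|x_{k+1}-x\|^2-\|u_k\|^2}{2\gamma}-\langle w,Ax_{k+1}-Ax\rangle,\\
\psi(s_k)+\alpha_k\delta_k&\le\psi(v)+\alpha_k(g(v)-g_*)+\langle w,s_k-v\rangle,\\
\tfrac12\|Ax_{k+1}-z_k\|^2&\le\tfrac12\|w\|^2+\langle w,Au_k\rangle+\frac{\|u_k\|^2}{2\gamma}.
\end{aligned}
$$

The terms containing $w$ add up to $\langle w,Ax-v+\alpha_kd_k\rangle-\frac12\|w\|^2$. Consequently,

$$
\begin{aligned}
E_k\le{}&\gamma^{-1}\varphi(x)+\psi(v)+\alpha_k(g(v)-g_*)+\tfrac12\|Ax-v+\alpha_kd_k\|^2\\
&+\frac{\|x_k-x\|^2-\|x_{k+1}-x\|^2}{2\gamma}.
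\end{aligned}\tag{3.7}
$$

The choice $(x,v)=(q,Aq)$ gives $\sum_kE_k\le R^2/(2\gamma)$.

Next take $(x,v)=(x_{j+1},s_j)$ with $j<k$. We have $\alpha_k\delta_j\le\alpha_j\delta_j$ and

$$\|Ax_{j+1}-s_j+\alpha_kd_k\|\le\|Ax_{j+1}-z_j\|+2L\alpha_j.$$

All four terms of $E_j$ are nonnegative, so the first line on the right of (3.7) is at most $(\sqrt{E_j}+\sqrt2L\alpha_j)^2$.

Fix $N$, and let $F_j$ be the mean of $E_j,\dots,E_N$. Summing (3.7) over $j<k\le N$ gives $\sqrt{F_{j+1}}\le\sqrt{E_j}+\sqrt2L\alpha_j$. By concavity of the square root,

$$
\sqrt{F_j}\ge\frac{\sqrt{E_j}+(N-j)\sqrt{F_{j+1}}}{N-j+1}\ge\sqrt{F_{j+1}}-\frac{\sqrt2L\alpha_j}{N-j+1}.
$$

Summing over $\lceil N/2\rceil\le j<N$, we obtain

$$\sqrt{E_N}\le\frac R{\sqrt{\gamma N}}+\sqrt2L\alpha_{\lceil N/2\rceil}\log N\le\frac C{\sqrt N}.\qquad∎$$

We can now prove the main theorem.

**Theorem 3.10.** Suppose that Assumptions 3.1 and 3.3 hold, and let $\{x_k\}$ be generated by Algorithm 3.2.

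(i) Under Condition 3.4, $\{x_k\}$ converges to a point of $\Gamma$.

(ii) Under Condition 3.5, if $T$ and $S$ are firmly nonexpansive, then for every $N\ge1$,

$$
\rho_N\le CN^{-1/4},\qquad \delta_N\le\Big(12L\|A\|R+\frac{6R^2}{\gamma\alpha}\Big)N^{-\frac{1-a}{n+2}}.
$$

(iii) Under Condition 3.5, if $T$ and $S$ are proximity operators, then for every $N\ge1$,

$$\rho_N\le CN^{-1/2},\qquad \delta_N\le CN^{-(1-a)}.$$

*Proof.* (i) This is the standard quasi-Fejér argument [4]. By (3.1), the sequence is bounded and

$$\sum_k\gamma_k\alpha_k\big(\|t_k\|^2+\|r_k\|^2+\delta_k+\alpha_k^2\|d_k\|^2\big)<\infty.$$

Since $\sum_k\gamma_k\alpha_k=\infty$, there is a subsequence along which the bracket tends to zero and $x_k$ tends to some $\bar x$. Along it, $y_k\to\bar x$ and $s_k\to A\bar x$. The demiclosed principle gives $\bar x\in\operatorname{Fix}(T)$ and $A\bar x\in\operatorname{Fix}(S)$. Continuity of $g$ gives $g(A\bar x)=g_*$, so $\bar x\in\Gamma$.

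Applying (3.1) with $q=\bar x$, we get

$$\sup_{k\ge j}\|x_k-\bar x\|^2\le\|x_j-\bar x\|^2+\sum_{k\ge j}\gamma_k\alpha_k^2\|d_k\|^2.$$

The right-hand side tends to zero as $j\to\infty$ along the subsequence.

(ii) By (3.1) and Lemma 3.8,

$$\|t_N\|^2+\gamma\|r_N\|^2\le2R\|u_N\|+\gamma L^2\alpha_N^2\le CN^{-1/2}.$$

Also $\|x_N-Tx_N\|\le\|u_N\|+\|y_N-x_N\|\le2\|u_N\|+\|t_N\|$. This proves the bound on $\rho_N$.

For the cost gap, put $\varepsilon=3N^{-(1-a)/(n+2)}$. If $\varepsilon>1$, the claim follows from $\delta_N\le L\|A\|R$. Otherwise take the set $P$ of Lemma 3.7, which has $|P|\ge9N^a/2$, and let $\bar p=\max P$. Summing (3.1) and using (3.5), we find

$$
2\gamma\alpha_N\sum_{k=N-\bar p}^{N-1}\delta_k\le\|x_{N-\bar p}-q\|^2-\|x_N-q\|^2+\varepsilon^2R^2\le9\varepsilon R^2.
$$

At least $|P|/2$ elements of $P$ are positive. One of them, say $p$, therefore satisfies

$$\delta_{N-p}\le\frac{9\varepsilon R^2}{\gamma\alpha_N|P|}\le\frac{2\varepsilon R^2}{\gamma\alpha}.$$

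Since $S$ is nonexpansive,

$$\delta_N-\delta_{N-p}\le\langle d_N,s_N-s_{N-p}\rangle\le4\varepsilon L\|A\|R.$$

Adding the last two inequalities gives the claim.

(iii) Lemma 3.9 gives $\delta_N\le E_N/\alpha_N\le CN^{a-1}$. By the minimizing property of the two proximity operators,

$$
\begin{aligned}
\tfrac12\|x_{k+1}-Tx_{k+1}\|^2&\le\varphi(x_{k+1})\le\gamma E_k,\\
\tfrac12\|r_{k+1}\|^2&\le\psi(s_k)+\tfrac12\|Ax_{k+1}-s_k\|^2\le2E_k+L^2\alpha_k^2.
\end{aligned}
$$

Together with $\rho_1\le(1+\|A\|)R$, this proves the bound on $\rho_N$. ∎

Part (i) contains [10, Theorem 3.6]. That theorem assumes that $\{x_k\}$ is bounded, $0<\inf\gamma_k\le\sup\gamma_k<\|A\|^{-2}$, $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k\|d_k\|<\infty$. The last two requirements force $\liminf\|d_k\|=0$, so they can hold only if $g_*$ is the unconstrained minimum of $g$. Conditions 3.4 and 3.5 have no such restriction.

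We now turn to the optimality of the rates. Fix $a\in(1/2,1)$, $\alpha>0$ and $\gamma\in(0,1]$, and use $\alpha_k=\alpha k^{-a}$ and $\gamma_k=\gamma$. Call an instance *normalized* if Assumptions 3.1 and 3.3 hold, $\|A\|\le1$, $g$ is $1$-Lipschitz, $0\in\Gamma$ and $\|x_1\|\le1$. The constants in Theorem 3.10 are bounded uniformly over normalized instances.

**Lemma 3.11.** Let $T$ be linear and firmly nonexpansive, $H_2=\mathbb R$, $S=I$, $\|A\|\le1$ and $\|x_1\|\le1$. Let $g(y)=\max\{y-\theta,0\}$ with $\theta\ge0$. This instance is normalized. Put $p_k=T^{k-1}x_1$, and suppose that $Ap_k<\theta$ for all $k\le N-\tau$, where $0<\tau\le N/2$. Then

$$\delta_N\ge Ap_N-\theta-2\gamma\alpha\tau N^{-a}.$$

*Proof.* The instance is normalized because $T0=0$ and $g\ge0=g(0)$. For $k\le N-\tau$, induction gives $d_k=0$ and $x_{k+1}=p_{k+1}$. At most $\tau$ further steps lead to $x_N$. Each increases $\|x_k-p_k\|$ by at most $\gamma\alpha_k\le2\gamma\alpha N^{-a}$. ∎

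Block rotations and averaged shifts are familiar sources of lower bounds for fixed point iterations [5, 7]. In parts (ii) and (iii) below we arrange them so that the cost or the agent's constraint has little or no effect until shortly before step $N$.

**Theorem 3.12.** In each of the following cases, for every sufficiently large $N$ there are normalized instances with the stated properties. The instances may depend on $N$, but the constants $c>0$ do not.

(i) With cutters and $n=2$, both $\delta_N\ge1/8$ and $\rho_N\ge1/4$.

(ii) With linear firmly nonexpansive operators, in any fixed dimension $n>2/(2a-1)$,

$$\delta_N\ge cN^{-2(1-a)/\lfloor(n-1)/2\rfloor}\ge cN^{-4(1-a)/(n-2)}.$$

(iii) With linear firmly nonexpansive operators and $n=N+1$, one instance has $\delta_N\ge1/8$ and another has $\rho_N\ge cN^{-1/4}$.

(iv) With metric projections and $n=1$, one instance has $\delta_N\ge cN^{-(1-a)}$ and another has $\rho_N\ge cN^{-1/2}$.

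*Proof.* (i) Put $p_k=(1-k/(2N),0)$ for $1\le k<N$, and $p_N=\frac12\|p_{N-1}\|(1,1)$. Define $Tp_k=p_{k+1}$ for $k<N$, and $Tx=0$ at all other points. Then $\operatorname{Fix}(T)=\{0\}$ and $\langle x,Tx\rangle\ge\|Tx\|^2$, so $T$ is a cutter. The ratio $\|x-Tx\|/\|x\|$ takes only finitely many values, all positive, so the demiclosed principle holds.

Let $A$ be the second coordinate, $S=I$, $g(y)=\max\{y-1/8,0\}$ and $x_1=p_1$. Then $x_k=p_k$ for $k\le N$, and both bounds follow from $Ap_N\ge1/4$ and $Tp_N=0$.

(ii) Let $d=\lfloor(n-1)/2\rfloor\ge1$. We work in the real space $\mathbb C^d\times\mathbb R$, adding an unused coordinate if $n$ is even. Set

$$
b=\frac1{16(d+1)},\qquad M=\Big(\frac{4\gamma\alpha N^{1-a}}b\Big)^{1/d},\qquad \omega_j=\frac{\pi M^{j+1}}N\quad(1\le j\le d).
$$

The hypothesis on $n$ gives $(2a-1)(d+1)>1$, which is equivalent to $(1-a)(2d+2)<d$. Thus $N\omega_d^2\to0$. Take $N$ so large that $M\ge2$ and $\omega_d^2\le1/(8dN)$. Define

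$$
T(\zeta,w)=\Big(\big(e^{\mathrm i\omega_j}\cos\omega_j\;\zeta_j\big)_{j=1}^d,\ \frac{w}{1+1/N}\Big),\qquad
A(\zeta,w)=\frac{\sum_j\operatorname{Re}\zeta_j-w}{\sqrt{d+1}}.
$$

The operator $2T-I$ multiplies the coordinates by $e^{2\mathrm i\omega_j}$ and $(N-1)/(N+1)$. Hence $T$ is firmly nonexpansive. Put

$$p_N=\frac{(1,\dots,1,1/2)}{2\sqrt{d+1}},\qquad p_{N-t}=T^{-t}p_N,\qquad x_1=p_1.$$

For integers $0\le t<N$,

$$
1\le(\cos\omega_j)^{-t}\le e^{t\omega_j^2}\le1+\frac t{4dN},\qquad 1+\frac tN\le\Big(1+\frac1N\Big)^t\le e.
$$

It follows that $\|x_1\|\le1$ and

$$
Ap_N-Ap_{N-t}\ge8b\Big(\sum_{j=1}^d(1-\cos t\omega_j)+\frac t{4N}\Big). \tag{3.8}
$$

Let $\tau=NM^{-d-2}$. If $t\ge NM^{-2}$, the bracket in (3.8) is at least $1/(4M^2)$. If $\tau\le t\le NM^{-2}$, then $t\in[NM^{-j-2},NM^{-j-1}]$ for some $1\le j\le d$. For that $j$ we have $t\omega_j\in[\pi/M,\pi]$, so $1-\cos t\omega_j\ge2/M^2$.

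In both cases $Ap_{N-t}\le Ap_N-2b/M^2$. Since $Ap_N\ge4b$, Lemma 3.11 applies with $\theta=Ap_N-b/M^2$. It gives

$$\delta_N\ge\frac b{M^2}-\frac{2\gamma\alpha N^{1-a}}{M^{d+2}}=\frac b{2M^2},$$

which is the assertion.

(iii) Index the coordinates by $0,\dots,N$, and put $x(j)=0$ for $j>N$. Let

$$(Tx)(j)=\tfrac12\big(x(j)+x(j+1)\big).$$

Since $2T-I$ is a truncated shift, $T$ is firmly nonexpansive. Let $J$ be the set of integers within $2\sqrt N$ of $N/2$. For large $N$ it lies in $[0,N]$, and $3\sqrt N\le|J|\le5\sqrt N$. Put $x_1=|J|^{-1/2}\mathbf 1_J$ and $p_k=T^{k-1}x_1$. If $X_t$ is binomial with parameters $t$ and $1/2$, then

$$p_k(j)=|J|^{-1/2}\,\mathbb P(j+X_{k-1}\in J).$$

Let $0\le j\le\sqrt N$. For $k\in\{N-1,N\}$, the event occurs whenever $X_{k-1}$ is within $\sqrt N$ of its mean. For $k\le N-14\sqrt N$, it requires a deviation of at least $4\sqrt N$. The variance is at most $N/4$, so Chebyshev's inequality gives

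$$
p_{N-1}(j),\,p_N(j)\ge\frac{3}{4\sqrt{|J|}},\qquad p_k(j)\le\frac1{64\sqrt{|J|}}\quad(k\le N-14\sqrt N). \tag{3.9}
$$

For the cost gap, let $h=\lceil\sqrt N\rceil$ and $Ax=h^{-1/2}\sum_{j=0}^{h-1}x(j)$. By (3.9), $Ap_N\ge3/(4\sqrt5)>1/3$, while $Ap_k\le1/64$ for $k\le N-14\sqrt N$. Lemma 3.11 with $\theta=1/8$ gives

$$\delta_N\ge\tfrac13-\tfrac18-28\gamma\alpha N^{1/2-a}\ge\tfrac18$$

for large $N$.

For the residual, take instead $Ax=x(0)$, $S=0$ and $g=0$. All coordinates of the iterates remain nonnegative, and $x_k(j)=p_k(j)$ for $j\ge1$. Therefore

$$\rho_N\ge x_N(0)\ge\tfrac12p_{N-1}(1)\ge\frac3{8\sqrt5}N^{-1/4}.$$

(iv) Let $H_1=H_2=\mathbb R$, $T=I$ and $x_1=1$. First take $A=S=I$ and $g(y)=\sigma|y|$, where $\sigma=(2\gamma\sum_{k<N}\alpha_k)^{-1}$. For large $N$ we have $\sigma\le1$. Then $x_N=1/2$ and $\delta_N=\sigma/2\ge cN^{a-1}$.

Next take $Ax=N^{-1/2}x$, $S=0$ and $g=0$. Then $\rho_N=N^{-1/2}(1-\gamma/N)^{N-1}\ge e^{-1}N^{-1/2}$. ∎

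## 4 Implication for centralized multi-agent networked system

With the data (2.1), Algorithm 3.2 takes the following distributed form.

**Algorithm 4.1** ([10]). Start from $x_1\in\mathcal H$, and repeat the following for $k\ge1$.

*Step 1.* On receiving $x_k$, agent $i$ selects $d_{k,i}\in\partial g_i(S_iA_ix_k)$ and returns $z_{k,i}=S_iA_ix_k-\alpha_kd_{k,i}$.

*Step 2.* The mediator sets

$$x_{k+1}=T\Big(x_k+\gamma_k\sum_{i=1}^mA_i^*(z_{k,i}-A_ix_k)\Big).$$

Let $\Psi$ be the solution set of CMINM, and let $g_*$ be the optimal value of (1.1). The two measures of accuracy become

$$
\delta_k=\sum_ig_i(S_iA_ix_k)-g_*,\qquad
\rho_k=\|x_k-Tx_k\|+\Big(\sum_i\|A_ix_k-S_iA_ix_k\|^2\Big)^{1/2}.
$$

**Theorem 4.2.** Suppose that Assumption 2.1 holds, $\Psi\ne\emptyset$, and $\sum_ig_i(S_iA_ix)\ge g_*$ for all $x\in\mathcal H$. Read Conditions 3.4 and 3.5 with $\|A\|^2=\|\sum_iA_i^*A_i\|$ and $\|d_k\|^2=\sum_i\|d_{k,i}\|^2$.

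(i) Under Condition 3.4, Algorithm 4.1 converges to a point of $\Psi$.

(ii) Under Condition 3.5, if $T,S_1,\dots,S_m$ are firmly nonexpansive, then $\rho_k\le Ck^{-1/4}$ and $\delta_k\le Ck^{-(1-a)/(\dim\mathcal H+2)}$.

(iii) Under Condition 3.5, if they are proximity operators, then $\rho_k\le Ck^{-1/2}$ and $\delta_k\le Ck^{-(1-a)}$.

Here $C$ depends only on $a,\alpha,\gamma,L$ and an upper bound for $\operatorname{dist}(x_1,\Psi)$.

*Proof.* Being a cutter, satisfying the demiclosed principle and being firmly nonexpansive all pass from the $S_i$ to $\mathbf S$. If $S_i$ is the proximity operator of $\psi_i$, then $\mathbf S$ is that of $\sum_i\psi_i(y_i)$. Moreover, $(d_{k,i})_i\in\partial\mathbf g(\mathbf S\mathbf Ax_k)$ and $\mathbf A^*(y_i)_i=\sum_iA_i^*y_i$. Thus Theorem 3.10 applies with $\Gamma=\Psi$. ∎

Neither the number of agents nor the dimensions of their spaces enter the exponents.

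## 5 Conclusion

We have extended [10, Theorem 3.6] and added uniform rates for the iterates of the unchanged algorithm. The results relate to earlier work as follows.

1. The weakening of the hypotheses in Theorem 3.10(i) uses known techniques; compare the subgradient methods over fixed point sets studied by Iiduka [8]. The main contributions are Theorem 3.10(ii) and Theorem 3.12(ii)–(iii). Theorem 3.12(i) shows that a uniform rate needs some assumption beyond the cutter property.

2. The last-iterate bounds of [2, 11, 12] use an exact projection onto the feasible set. The bilevel subgradient rates of [9] concern an inner convex minimization problem. The last-iterate rates of [3] allow a monotone inner operator, but concern an extragradient method under an Attouch–Czarnecki-type condition. We know of no earlier uniform last-iterate rate for explicit subgradient steps under general firmly nonexpansive constraints without an error bound or strong convexity. Nor do we know of an earlier proof that the exponent must deteriorate with the dimension.

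3. We have not determined the exact exponent of the cost gap for firmly nonexpansive operators in a fixed dimension. For $n>2/(2a-1)$, it lies between $(1-a)/(n+2)$ and $2(1-a)/\lfloor(n-1)/2\rfloor$.
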